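# Multiplier rules in DC-constrained optimization and positive copies of C[0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the multiplier rule for a constraint $h_1(x)-h_2(x)\notin-\operatorname{int}Y_+$ can be secured by a suitable description of the feasible set. Let $Y$ be a Banach space ordered by a closed normal cone with nonempty interior. If $Y$ contains no positive copy of $C[0,1]$, the rule fails for every description of one explicit compact subset of the plane. If $Y$ contains such a copy, every locally Lipschitz function on $\mathbb R^n$ is exactly the scalarization of a $Y$-valued DC-mapping. In that case every closed subset of $\mathbb R^n$, and every compact subset of a normed space, has a description for which the rule holds.

*Mathematics Subject Classification.* 90C48, 90C26, 49J52, 46B40.

*Key words and phrases.* DC-constraints, multiplier rule, exact penalty, ordered Banach space.

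## 1. Introduction

We are concerned with the problem

$$(\mathcal P)\qquad \inf\{f_1(x)-f_2(x):\ h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\}.$$

Here $X$ is a real normed space, and $Y\ne\{0\}$ is a real Banach space ordered by a closed normal convex cone $Y_+$ with nonempty interior. The functions $f_1,f_2:X\to\mathbb R$ are continuous and convex, and the mappings $h_1,h_2:X\to Y$ are continuous and $Y_+$-convex. Laghdir [8, Proposition 4.2] states that, if $h_1$ takes a value in $-\operatorname{int}Y_+$, every local minimizer $\bar x$ satisfies the following rule:

$$(\mathcal R)\qquad \forall x^*\in\partial f_2(\bar x),\ \exists y^*\in Y_+^*:\quad
\begin{cases}x^*\in\partial(f_1+y^*\circ h_2)(\bar x)-\partial(y^*\circ h_1)(\bar x),\\ \langle y^*,h_1(\bar x)-h_2(\bar x)\rangle=0.\end{cases}$$

That hypothesis is not enough. For $X=Y=\mathbb R$, $h_1=-1$, $h_2(x)=x^2-1$, $f_1(x)=x$ and $f_2=0$, the feasible set is $\{0\}$ and $(\mathcal R)$ reads $0=1$. The proof in [8] applies a result on continuous objectives to an auxiliary objective containing an indicator function.

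In this example the rule is restored by writing the constraint as $-|x|\ge0$. We ask how far such repairs can go when $h_1$ and $h_2$ may be replaced by any mappings into $Y$ that define the same feasible set. A set for which no replacement works is beyond the reach of every constraint qualification.

Earlier work concerns two extremes. For finite-dimensional $Y$, the constraint reduces to one DC-inequality by Hartman's theorem [7]; see Dolgopolik [4, Theorem 3] for the semidefinite cone. Such inequalities are restrictive. The kinks of a convex function on $\mathbb R^n$ lie on countably many DC-hypersurfaces (Zajíček [17]), and the boundary of a set with DC distance function lies locally on finitely many (Pokorný and Zajíček [13, Proposition 4.7]). Differentiability of convex mappings with infinite-dimensional range was studied by Borwein [2] and by Veselý and Zajíček [16], under conditions on the cone such as the Daniell property.

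At the other extreme, McShane's formula [10]

$$g(x)=\max_{z\in Q}\,\bigl(g(z)-L\|x-z\|\bigr)\tag{1.1}$$

expresses any $L$-Lipschitz function on a compact set $Q$ through a concave mapping into $C(Q)$. We know of no result that locates the dividing line between these two situations.

Our purpose is to locate it. We say that $Y$ *contains a positive copy of* $C[0,1]$ if some linear isomorphic embedding $C[0,1]\to Y$ sends nonnegative functions into $Y_+$. We prove the following.

* Without such a copy, there is a compact set $E\subset\mathbb R^2$ for which every description violates $(\mathcal R)$ at almost every point of $E$, for a natural measure. The objectives used are maxima of two affine functions. The same happens for a region bounded by a Lipschitz curve.
* With such a copy, every locally Lipschitz function on $\mathbb R^n$ is exactly the Gerstewitz scalarization of a difference $h_1-h_2$. Every closed subset of $\mathbb R^n$, and every compact subset of a normed space, then has a description with an exact penalty, and $(\mathcal R)$ holds for all objectives.

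Thus the rule can be secured for all compact planar sets only if $Y$ contains an isomorphic copy of every separable Banach space. The main difficulty lies in the second assertion. Transporting (1.1) through an embedding that is merely isomorphic introduces an error, and an arbitrarily small error can change the feasible set. We remove the error by a multiscale construction followed by a contraction argument.

Section 2 fixes the notation. Section 3 proves the lower bound and Section 4 the exact representation. Section 5 combines them and shows that, for $Y=C[0,1]$ and compact subsets of $\mathbb R^n$, the description can be chosen so that $(\mathcal R)$ becomes Clarke's rule.

## 2. Definitions and notations

Fix $e\in\operatorname{int}Y_+$ and put

$$K:=\{k\in Y_+^*:\langle k,e\rangle=1\},\qquad \Phi(y):=\max_{k\in K}\langle k,y\rangle=\min\{t\in\mathbb R: te-y\in Y_+\}.$$

The set $K$ is weak\* compact and $Y_+^*=\mathbb R_+K$. The function $\Phi$ is the Gerstewitz scalarization [6], and

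$$y\notin-\operatorname{int}Y_+\iff\Phi(y)\ge0.$$

We give $Y$ the equivalent norm $\max_{k\in K}|\langle k,y\rangle|$. A mapping $h$ is $Y_+$-convex if and only if $k\circ h$ is convex for every $k\in K$.

If $M$ is a compact metric space, every positive linear operator $T:C(M)\to Y$ is bounded, and $T^*K$ is a weak\* compact set of positive measures on $M$. We write $\mu(\varphi)$ for $\int\varphi\,d\mu$. If positive measures $\mu_j$ converge weak\* to $\mu$, and each neighborhood of $t$ contains the Borel sets $B_j$ for all large $j$, then

$$\limsup_j\mu_j(B_j)\le\mu(\{t\}).\tag{2.1}$$

A Cantor space is a metric space homeomorphic to $\{0,1\}^{\mathbb N}$.

Let $C\subset X$ be nonempty and closed, with distance function $d_C$. A *$Y$-description* of $C$ is a pair of continuous $Y_+$-convex mappings $h_1,h_2:X\to Y$ such that

$$C=\{x: h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\}.$$

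Every nonempty closed subset of Euclidean space has one, namely $h_1(x)=(|x|^2-d_C(x)^2)e$ and $h_2(x)=|x|^2e$. The Slater condition of [8] can always be arranged by subtracting the same multiple of $e$ from $h_1$ and $h_2$, which changes neither $C$ nor $(\mathcal R)$.

We call a description *exact* if

$$\Phi\bigl(h_1(x)-h_2(x)\bigr)\le-d_C(x)\qquad\forall x\in X.$$

In that case equality holds on $C$.

**Lemma 2.1.** *Let $(h_1,h_2)$ be an exact description of $C$. Let $\bar x$ be a local minimizer on $C$ of $f=f_1-f_2$, and let $L$ be a Lipschitz constant of $f$ near $\bar x$. Then there is $y^*\in LK$ such that $\langle y^*,h_1(\bar x)-h_2(\bar x)\rangle=0$ and*

$$\partial f_2(\bar x)+\partial(y^*\circ h_1)(\bar x)\subset\partial(f_1+y^*\circ h_2)(\bar x).$$

*In particular, $(\mathcal R)$ holds.*

*Proof.* Choose $k\in K$ with $\langle k,h_1(\bar x)-h_2(\bar x)\rangle=0$, and put $y^*=Lk$. By Clarke's penalty principle [3, Proposition 2.4.3], $f+Ld_C$ has an unconstrained local minimum at $\bar x$. Moreover $Ld_C\le y^*\circ(h_2-h_1)$, with equality at $\bar x$.

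Hence, for $x^*\in\partial f_2(\bar x)$ and $u^*\in\partial(y^*\circ h_1)(\bar x)$, the convex function $f_1+y^*\circ h_2-x^*-u^*$ has a local, and so global, minimum at $\bar x$. This is the inclusion. Since $\partial(y^*\circ h_1)(\bar x)\neq\emptyset$, it implies $(\mathcal R)$. ∎

## 3. Necessary condition on $Y$ associated with $(\mathcal R)$

We begin with two lemmas. The first is an elementary positive counterpart of Rosenthal's theorem on operators whose adjoints have nonseparable range [15], and of the almost isometric embedding theorem of Lindenstrauss and Pełczyński [9].

**Lemma 3.1.** *The following are equivalent.*

(i) *$Y$ contains a positive copy of $C[0,1]$.*

(ii) *There is a positive linear $T:C[0,1]\to Y$ such that uncountably many points are atoms of measures in $T^*K$.*

(iii) *For every $\eta\in(0,1/2)$ there are a Cantor space $\Delta$ and a positive linear $S:C(\Delta)\to Y$, with $S1=e$, such that each $t\in\Delta$ is an atom of mass at least $1-\eta$ of some measure in $S^*K$.*

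*Proof.* (i)⇒(ii). Let $T$ be positive with $\|T\varphi\|\ge\delta\|\varphi\|$ for some $\delta>0$, and let $t\in[0,1]$. Take continuous functions $\varphi_j$ decreasing to $1_{\{t\}}$, and $\mu_j\in T^*K$ with $\mu_j(\varphi_j)\ge\delta$. Any cluster point $\mu$ satisfies $\mu(\varphi_i)\ge\delta$ for all $i$. Hence $\mu(\{t\})\ge\delta$.

(ii)⇒(iii). By (2.1), the function $\alpha(t):=\max_{\mu\in T^*K}\mu(\{t\})$ is upper semicontinuous. One of the closed sets $\{\alpha\ge1/m\}$ is uncountable, so it contains a Cantor set $Z$. Let $t_0$ be a continuity point of $\alpha|_Z$, and choose $a''<\alpha(t_0)<a'$ with $a''\ge(1-\eta)a'$.

By (2.1) and compactness, there is a relatively open interval $I\ni t_0$ such that $\mu(I)\le a'$ for all $\mu\in T^*K$. Shrinking $I$, we also have $\alpha\ge a''$ on $Z\cap I$. Choose a Cantor set $\Delta\subset Z\cap I$. Affine interpolation across the gaps, followed by a cut-off, gives a positive linear extension operator $R:C(\Delta)\to C[0,1]$ with $R1\le1_I$.

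Put $S_0=TR/a'$. Then $e-S_01\in Y_+$. Fix $t_1\in\Delta$ and define

$$S\varphi:=S_0\varphi+\varphi(t_1)(e-S_01).$$

This operator is positive and $S1=e$. For $t\in\Delta$ and $k\in K$ we have $S^*k(\{t\})\ge T^*k(\{t\})/a'$, which proves (iii).

(iii)⇒(i). The members of $S^*K$ are probability measures, so $\|S\varphi\|\ge(1-2\eta)\|\varphi\|$. A continuous surjection $\Delta\to[0,1]$ embeds $C[0,1]$ positively and isometrically in $C(\Delta)$. ∎

**Lemma 3.2.** *Assume that $Y$ contains no positive copy of $C[0,1]$, and let $H:\mathbb R\to Y$ be continuous and $Y_+$-convex. Then, outside one countable set, all the functions $k\circ H$, $k\in K$, are differentiable.*

*Proof.* Suppose not. After a translation, uncountably many points of $[0,1]$ are kinks of functions $k\circ H$. For a continuous piecewise affine $\varphi$ on $[0,1]$, let $\tilde\varphi$ be its continuous extension that is affine on $[-1,0]$ and on $[1,2]$ and vanishes outside $(-1,2)$. Define the finite sum

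$$T\varphi:=\sum_t\bigl(\tilde\varphi'_+(t)-\tilde\varphi'_-(t)\bigr)H(t).$$

Then $\langle k,T\varphi\rangle=\int\tilde\varphi\,d(k\circ H)''$, where $(k\circ H)''$ is a positive measure. So $T$ is positive, hence bounded, and it extends to a positive operator on $C[0,1]$.

The measure $T^*k$ dominates the restriction of $(k\circ H)''$ to $[0,1]$. It therefore has an atom at each kink of $k\circ H$ in $[0,1]$. This contradicts Lemma 3.1. ∎

We now define the example. Let

$$D:=\Bigl\{\sum_{j\ge1}\varepsilon_j10^{-j}:\varepsilon_j\in\{0,1\}\Bigr\},\qquad E:=D\times D.$$

Let $\sigma$ be the law on $D$ obtained from independent fair digits. Put

$$f_0(u,v):=\max\{2u-v,\ v-4u\},\qquad \Omega:=\{f_0<0\}=\{(u,v):2u<v<4u\},$$

and $f_p:=f_0(\cdot-p)$ for $p\in E$.

A nonzero difference of points of $D$ has absolute value in $10^{-j}[8/9,10/9]$ for some $j$. A quotient of two such differences has absolute value in $10^m[4/5,5/4]$ for some $m\in\mathbb Z$, and so is not in $(2,4)$. Both coordinates of a point of $\Omega$ are positive. Hence $E\cap(E+\Omega)=\emptyset$.

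**Proposition 3.1.** *Assume that $Y$ contains no positive copy of $C[0,1]$. Let $C$ be closed, with $E\subset C\subset\mathbb R^2\setminus(E+\Omega)$, and let $(h_1,h_2)$ be any $Y$-description of $C$. Then:*

(i) *Each $p\in E$ is a global minimizer of $f_p$ on $C$.*

(ii) *For $\sigma\otimes\sigma$-almost every $p\in E$, the rule $(\mathcal R)$ fails at $p$ for $f_1=f_p$ and $f_2=0$.*

*Proof.* (i) This holds because $C$ does not meet $p+\Omega$.

(ii) Put $H=h_1+h_2$, and let $\mathbf e_1,\mathbf e_2$ be the standard basis of $\mathbb R^2$. The function

$$J_i(p,k):=\inf_{t>0}\frac1t\bigl\langle k,H(p+t\mathbf e_i)+H(p-t\mathbf e_i)-2H(p)\bigr\rangle$$

is upper semicontinuous on $\mathbb R^2\times K$. It is the jump of the $i$-th partial derivative of $k\circ H$ at $p$. Since $K$ is compact, the set

$$\Sigma_i:=\{p: J_i(p,k)>0\text{ for some }k\in K\}$$

is a countable union of closed sets. By Lemma 3.2, it meets each line parallel to $\mathbf e_i$ in a countable set. As $\sigma$ has no atoms, Fubini's theorem shows that $\Sigma_1\cup\Sigma_2$ is $\sigma\otimes\sigma$-null.

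All but countably many points of $D$ are limits of points of $D$ from both sides. It therefore suffices to consider $p\in E\setminus(\Sigma_1\cup\Sigma_2)$ whose two coordinates have this property.

Let $y^*\in Y_+^*$ satisfy $\langle y^*,h_1(p)-h_2(p)\rangle=0$. The jumps of $y^*\circ h_1$ and $y^*\circ h_2$ at $p$ are nonnegative and add up to zero. Both convex functions thus have partial derivatives at $p$, and hence are differentiable there.

The function $g:=y^*\circ(h_1-h_2)$ is nonpositive outside $C$, in particular on $E+\Omega$. By continuity it is nonpositive on $E$. Also $g(p)=0$, and $E$ accumulates at $p$ from both sides along both coordinate lines. So $\nabla g(p)=0$, and

$$\partial(f_p+y^*\circ h_2)(p)-\partial(y^*\circ h_1)(p)=\partial f_0(0).$$

This set does not contain $0$, because $f_0$ takes negative values. ∎

**Remark 3.1.** One may take $C=E$. One may also take $C=\mathbb R^2\setminus(E+\Omega)$. The latter set satisfies $C-\Omega\subset C$, so it is the region on one side of a Lipschitz graph. Thus the epi-Lipschitzian property used in [8] does not remove the obstruction.

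**Remark 3.2.** Dimension two is the least possible. Given a nonempty closed $C\subset\mathbb R$, take a scalar description. Add to both $h_1$ and $h_2$ a finite convex function that has a kink at every endpoint of a complementary interval.

At an endpoint, $\partial h_2-\partial h_1$ is a nondegenerate interval. Starting from the description in Section 2, this interval has $0$ in its interior, because $d_C^2$ has derivative $0$ on $C$. So $(\mathcal R)$ holds there. Every other point of $C$ is a limit of points of $C$ from both sides. At a local minimizer of this kind, both directional derivatives of $f_1-f_2$ are nonnegative, and $(\mathcal R)$ holds with $y^*=0$.

**Remark 3.3.** In [8], $Y$ is any topological vector space ordered by a convex cone with nonempty interior. If $Y_+\neq Y$, evaluation maps $Y$ continuously into $C(K)$. Let $\widehat Y$ be the closure of the image, with the pointwise order. A $Y$-description induces a $\widehat Y$-description with the same multipliers. Proposition 3.1 therefore holds for such $Y$ whenever $\widehat Y$ contains no positive copy of $C[0,1]$.

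## 4. Exact representation of Lipschitz functions

The next lemma is the central step. Its use of overlapping covers comes from Milutin's lemma (see [11]). Its sums of functions concentrated on shrinking sets follow the classical construction of peak functions (compare [1]).

We also need Fort's theorem [5]: a set-valued mapping with closed graph and nonempty values, acting between compact metric spaces, is lower semicontinuous at every point of a dense set.

Let $(Q,d)$ be a nonempty compact metric space and let $0<\eta<1/2$. Denote by $V$ the set of pairs $(x,v)\in Q\times C(Q)$ such that

$$v\text{ is 2-Lipschitz},\qquad v(x)=0,\qquad v\le-\eta\,d(x,\cdot).$$

The set $V$ is compact by the Arzelà–Ascoli theorem.

**Lemma 4.1.** *Let $\mathcal M$ be a weak\* compact set of probability measures on a Cantor space $\Delta$. Assume that each $t\in\Delta$ satisfies $\mu(\{t\})\ge1-\eta$ for some $\mu\in\mathcal M$. Then there are continuous mappings $c:\Delta\to Q$ and $b:\Delta\to\mathbb R$ with the following property. For every $(x,v)\in V$, some maximizer $\mu$ of $\mu(b+v\circ c)$ over $\mathcal M$ satisfies*

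$$\mu(c^{-1}(x))\ge1-2\eta.$$

*Proof.* **Step 1: a tree of overlapping sets.** Fix $\rho_0>\operatorname{diam}Q$, and put $\rho_n=2^{-n}\rho_0$ and $\gamma_n=2^{-n}\eta$. For $n\ge1$, let $N_n$ be a finite $\rho_n$-net of $Q$. For $s=(q_1,\dots,q_n)\in N_1\times\dots\times N_n$, define

$$Q_s:=\{z:d(z,q_j)\le2\rho_j\ \ \forall j\le n\},\qquad O_s:=\{z:d(z,q_j)<2\rho_j\ \ \forall j\le n\},$$

$$\pi_s(z):=\sum_{j\le n}\gamma_j\bigl(d(z,q_j)-\rho_j\bigr)^+.$$

For the empty sequence, $Q_\emptyset=O_\emptyset=Q$ and $\pi_\emptyset=0$. The function $\pi_s$ is $\eta$-Lipschitz, and $\operatorname{diam}Q_s\le4\rho_n$.

Let $A_n$ be the set of sequences $s$ of length $n$ with $Q_s\ne\emptyset$, and choose $z_s\in Q_s$. The *children* of $s\in A_n$ are its extensions $s'\in A_{n+1}$. For 2-Lipschitz $v$ and $s\in A_n$, put

$$m_s(v):=\max_{Q_s}(v-\pi_s),\qquad a_s(v):=(v-\pi_s)(z_s)-26\rho_n,\qquad r_s(v):=m_s(v)-a_s(v).$$

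These numbers depend continuously on $v$. With $s'$ ranging over the children of $s$, we have

$$m_s(v)=\max_{s'}m_{s'}(v),\tag{4.1}$$

$$26\rho_n\le r_s(v)\le38\rho_n,\qquad 0\le a_{s'}(v)-a_s(v)\le25\rho_n.\tag{4.2}$$

For (4.1), note that $m_{s'}\le m_s$ always. Equality holds when the last entry of $s'$ lies within $\rho_{n+1}$ of a point attaining $m_s(v)$. For (4.2), note that $v-\pi_s$ oscillates by at most $12\rho_n$ on $Q_s$, and that $0\le\pi_{s'}-\pi_s\le\rho_n$ on $Q_{s'}$.

Finally, for a child $s'$ of $s\in A_n$,

$$(x,v)\in V,\quad x\in O_s\setminus O_{s'}\quad\Longrightarrow\quad m_{s'}(v)\le m_s(v)-\gamma_{n+1}\rho_{n+1}.\tag{4.3}$$

Indeed, $v-\pi_{s'}$ attains its maximum over $Q$ at $x$. So

$$m_{s'}(v)\le-\pi_{s'}(x)\le-\pi_s(x)-\gamma_{n+1}\rho_{n+1},$$

while $m_s(v)\ge-\pi_s(x)$.

**Step 2: stable tuples.** Let $A$ be a finite set. Call $(t_s)\in\Delta^A$ *stable* if, whenever $(t_s^j)\to(t_s)$ and $\nu\in\mathcal M$, there are $\nu_j\in\mathcal M$ such that

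$$\nu_j\to\nu,\qquad \liminf_j\nu_j(\{t_s^j\})\ge\nu(\{t_s\})\quad\forall s\in A.$$

By (2.1), the mapping

$$(t_s)\longmapsto\{(\mu,\alpha)\in\mathcal M\times[0,1]^A:\ \alpha_s\le\mu(\{t_s\})\ \ \forall s\}$$

has closed graph. Its points of lower semicontinuity are stable. By Fort's theorem, stable tuples are dense in $\Delta^A$.

**Step 3: induction.** We construct nonempty clopen sets $U_s\subset\Delta$, for $s\in\bigcup_nA_n$, and for each $n$ a stable tuple $(t_s)_{s\in A_n}$ with $t_s\in U_s$. We require that $U_\emptyset=\Delta$, and that the sets attached to the children of $s$ be disjoint subsets of $U_s$.

Given these objects up to level $n$, let $s_n(t)$ be the longest $s$ of length at most $n$ with $t\in U_s$. Put

$$u_v^n(t):=a_{s_n(t)}(v),\qquad \hat u_v^n:=u_v^n+\sum_{s\in A_n}r_s(v)1_{\{t_s\}}.$$

The first function is continuous. The second is upper semicontinuous, so $\mu(\hat u_v^n)$ attains its maximum on $\mathcal M$. We shall maintain the following property.

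$(I_n)$ *For every $(x,v)\in V$, every maximizer $\mu$ of $\mu(\hat u_v^n)$ satisfies*

$$\mu(\{t_s:\ s\in A_n,\ x\in O_s\})>1-2\eta.$$

For $n=0$, take any stable point $t_\emptyset$. Since $u_v^0$ is constant, a maximizer maximizes $\mu(\{t_\emptyset\})$. This mass is at least $1-\eta$, so $(I_0)$ holds.

Assume $(I_n)$. For each integer $j\geq1$ we form a candidate for level $n+1$. For every $s\in A_n$, choose disjoint nonempty clopen sets $U_{s'}^j\subset U_s$, one for each child $s'$, all within distance $1/j$ of $t_s$. Denote their union by $W_s^j$. Then choose a stable tuple $(t_{s'}^j)_{s'\in A_{n+1}}$ with $t_{s'}^j\in U_{s'}^j$.

We claim that some candidate satisfies $(I_{n+1})$. Suppose not. For each $j$, choose $(x_j,v_j)\in V$ and a maximizer $\mu_j$ that violate it. Write $\hat u_j$ for the function $\hat u_{v_j}^{n+1}$ of the $j$-th candidate. Then

$$\hat u_j=u_{v_j}^n+\sum_{s\in A_n}r_s(v_j)1_{W_s^j}-\ell_j,\tag{4.4}$$

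where $\ell_j$ vanishes outside the sets $W_s^j$ and, for each child $s'$ of $s$,

$$\ell_j=\begin{cases}m_s(v_j)-a_{s'}(v_j)&\text{on }U_{s'}^j\setminus\{t_{s'}^j\},\\ m_s(v_j)-m_{s'}(v_j)&\text{at }t_{s'}^j.\end{cases}$$

By (4.1) and (4.2), $\ell_j$ is nonnegative and bounded uniformly in $j$. In the first case it is at least $26\rho_{n+1}$.

Passing to a subsequence, we may assume that

$$(x_j,v_j)\to(x,v)\in V,\qquad\mu_j\to\mu,\qquad\mu_j(W_s^j)\to\omega_s,\qquad\mu_j(\ell_j)\to\lambda\ge0.$$

By (2.1), $\omega_s\le\mu(\{t_s\})$.

Let $\nu\in\mathcal M$ maximize $\nu(\hat u_v^n)$. For each $s\in A_n$, choose a child $s^*$ with $m_{s^*}(v)=m_s(v)$. By (4.2),

$$\hat u_j\ge u_{v_j}^n+\sum_{s\in A_n}\bigl(m_{s^*}(v_j)-a_s(v_j)\bigr)1_{\{t_{s^*}^j\}},$$

and the coefficients in the sum tend to $r_s(v)>0$. We have $t_{s^*}^j\to t_s$, and the tuple $(t_s)_{s\in A_n}$ is stable. So there are $\nu_j\in\mathcal M$ with $\liminf_j\nu_j(\hat u_j)\ge\nu(\hat u_v^n)$. Using the maximality of $\mu_j$ and (4.4), we obtain

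$$\nu(\hat u_v^n)\le\lim_j\mu_j(\hat u_j)=\mu(u_v^n)+\sum_{s\in A_n}r_s(v)\omega_s-\lambda\le\mu(\hat u_v^n)\le\nu(\hat u_v^n).$$

Equality holds throughout. Thus $\mu$ is a maximizer at level $n$, $\lambda=0$, and $\omega_s=\mu(\{t_s\})$ for all $s\in A_n$.

Put $G_j:=\{t_{s'}^j:\ s'\in A_{n+1},\ x_j\in O_{s'}\}$. If $s\in A_n$ and $x\in O_s$, then $x_j\in O_s$ for large $j$, because $O_s$ is open. By (4.3) and the formula for $\ell_j$, we then have $\ell_j\ge\gamma_{n+1}\rho_{n+1}$ on $W_s^j\setminus G_j$. Since $\lambda=0$, it follows that $\mu_j(W_s^j\setminus G_j)\to0$. Consequently, by $(I_n)$,

$$\liminf_j\mu_j(G_j)\ge\sum_{s\in A_n:\ x\in O_s}\mu(\{t_s\})>1-2\eta.$$

This contradicts the choice of $\mu_j$ and completes the induction.

**Step 4: passage to the limit.** Put $c_n(t):=z_{s_n(t)}$ and $b_n(t):=a_{s_n(t)}(0)$, so that $u_v^n=b_n+v\circ c_n$. These mappings are continuous and satisfy

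$$d(c_n(t),c_{n+1}(t))\le4\rho_n,\qquad|b_{n+1}(t)-b_n(t)|\le25\rho_n.$$

They converge uniformly to continuous mappings $c$ and $b$, and $c(U_s)\subset Q_s$ for every $s$.

Fix $(x,v)\in V$. By (4.2), $\hat u_v^n\to b+v\circ c$ uniformly. Let $\mu_n$ be a maximizer for $\hat u_v^n$, and let $\mu$ be a cluster point of $(\mu_n)$. Then $\mu$ is a maximizer for $b+v\circ c$.

For $n\ge l$, property $(I_n)$ shows that $\mu_n$ gives mass greater than $1-2\eta$ to the closed set $\{t:d(c(t),x)\le4\rho_l\}$. Hence $\mu$ gives this set mass at least $1-2\eta$. Letting $l\to\infty$ finishes the proof. ∎

We can now replace McShane's formula by an exact identity in $Y$.

**Proposition 4.1.** *Assume that $Y$ contains a positive copy of $C[0,1]$. Let $Q$ be a nonempty compact subset of a normed space $X$, and let $g:Q\to\mathbb R$ have Lipschitz constant less than $1$. Then there is a 1-Lipschitz $Y_+$-convex mapping $h:X\to Y$ such that*

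$$\Phi(-h(x))=g(x)\qquad\forall x\in Q.$$

*It has the form*

$$h(x)=S\bigl(\|x-c(\cdot)\|-u\bigr),\tag{4.5}$$

*where $\Delta$ is a Cantor space, $c:\Delta\to Q$ is continuous, $u\in C(\Delta)$, and $S:C(\Delta)\to Y$ is positive and linear with $S1=e$.*

*If $g=0$, one can also achieve $\Phi(-h(x))\le-\frac13d_Q(x)$ for all $x\in X$.*

*Proof.* Choose $0<\eta\le1/40$ such that $\operatorname{Lip}g\le1-10\eta$. Take $S$ from Lemma 3.1(iii). Apply Lemma 4.1 to $\mathcal M=S^*K$ and to $Q$ with the metric $d$ induced by the norm. For $v\in C(Q)$, put

$$\Psi(v):=\Phi\bigl(S(b+v\circ c)\bigr)=\max_{\mu\in\mathcal M}\mu(b+v\circ c).$$

The function $\Psi$ is nondecreasing and 1-Lipschitz, and $\Psi(v+a)=\Psi(v)+a$ for constants $a$. Moreover,

$$(x,v),(x,v')\in V\quad\Longrightarrow\quad|\Psi(v)-\Psi(v')|\le2\eta\|v-v'\|.\tag{4.6}$$

To see this, let $\mu$ be the maximizer given by Lemma 4.1 for $(x,v)$. Since $(v'-v)\circ c$ vanishes on $c^{-1}(x)$,

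$$\Psi(v')-\Psi(v)\ge\mu\bigl((v'-v)\circ c\bigr)\ge-2\eta\|v-v'\|.$$

Exchanging $v$ and $v'$ gives (4.6).

Let $\mathcal L$ be the set of $(1-\eta)$-Lipschitz functions on $Q$. It is complete for the uniform metric. For $w\in\mathcal L$ and $x\in Q$, define

$$v_{x,w}:=w-w(x)-d(x,\cdot),\qquad(\Lambda w)(x):=\Psi(v_{x,w}).$$

Then $(x,v_{x,w})\in V$. By (4.6),

$$\|\Lambda w-\Lambda w'\|\le4\eta\|w-w'\|\qquad\forall w,w'\in\mathcal L.\tag{4.7}$$

We claim that $\Lambda w$ is $9\eta$-Lipschitz. Let $x,x'\in Q$, and write $r=d(x,x')$, $v=v_{x,w}$ and $v'=v_{x',w}$. Then $\|v-v'\|\le2r$. Put

$$\tilde v:=\max(v,\ v'-\eta r),\qquad\tilde v':=\max(v-\eta r,\ v').$$

The triangle inequality gives $v'-\eta r\le-\eta\,d(x,\cdot)$, so $(x,\tilde v)\in V$. Likewise $(x',\tilde v')\in V$. We also have

$$\|\tilde v-v\|\le2r,\qquad\|\tilde v'-v'\|\le2r,\qquad\|\tilde v-\tilde v'\|\le\eta r.$$

Apply (4.6) to the first two pairs and the 1-Lipschitz property of $\Psi$ to the third. This gives

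$$|\Psi(v)-\Psi(v')|\le4\eta r+4\eta r+\eta r,$$

which is the claim.

It follows that $w\mapsto g-\Lambda w$ maps $\mathcal L$ into itself. By (4.7) it is a contraction. Let $w$ be its fixed point, and define $h$ by (4.5) with $u=b+w\circ c$. This mapping is $Y_+$-convex and 1-Lipschitz. For $x\in Q$,

$$\Phi(-h(x))=\Psi\bigl(w-d(x,\cdot)\bigr)=w(x)+(\Lambda w)(x)=g(x).$$

Now suppose $g=0$, so that $w=-\Lambda w$ is $9\eta$-Lipschitz. Given $x\in X$, choose $x'\in Q$ with $\|x-x'\|=r:=d_Q(x)$. For $z\in Q$, put

$$v''(z):=w(z)-w(x')-\|x-z\|+r/2.$$

Since $r\le\|x-z\|$, we have

$$\|x-z\|-r/2\ge\tfrac12\|x-z\|\ge\tfrac14\|x'-z\|.$$

Hence $v''\le(9\eta-\frac14)d(x',\cdot)\le-\eta\,d(x',\cdot)$.

The function $\tilde v:=\max(v_{x',w},v'')$ therefore satisfies $(x',\tilde v)\in V$ and $\|\tilde v-v_{x',w}\|\le3r/2$. Monotonicity of $\Psi$ and (4.6) yield

$$\Phi(-h(x))=w(x')-\frac r2+\Psi(v'')\le w(x')+(\Lambda w)(x')-\frac r2+3\eta r\le-\frac r3.\qquad∎$$

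Since $\Phi$ is 1-Lipschitz, the bound $1$ on the Lipschitz constant of $g$ cannot be increased. It does not depend on the distortion of the given copy of $C[0,1]$.

**Proposition 4.2.** *Assume that $Y$ contains a positive copy of $C[0,1]$. For every locally Lipschitz $g:\mathbb R^n\to\mathbb R$, there are continuous $Y_+$-convex mappings $h_1,h_2:\mathbb R^n\to Y$ with $g=\Phi\circ(h_1-h_2)$.*

*Proof.* The mapping $\theta(x)=x/\sqrt{1+|x|^2}$ is a diffeomorphism of $\mathbb R^n$ onto the open unit ball. Let $(\beta_j)$ be a smooth, locally finite partition of unity on $\mathbb R^n$ with compact supports. Each function $(\beta_jg)\circ\theta^{-1}$ is Lipschitz on the ball.

For sufficiently small $\varepsilon_j>0$, the smooth positive function $\tau=\sum_j\varepsilon_j\beta_j$ makes $(\tau g)\circ\theta^{-1}$ a $\frac12$-Lipschitz function. Extend this function to the closed unit ball and apply Proposition 4.1. By the positive homogeneity of $\Phi$, we get $g(x)=\Phi(-S\psi_x)$, where

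$$\psi_x(t):=\frac{|\theta(x)-c(t)|-u(t)}{\tau(x)}=\max_{|\xi|\le1}\frac{\langle\xi,\theta(x)-c(t)\rangle-u(t)}{\tau(x)}.$$

The functions of $x$ under the maximum are smooth. Their Hessians on $\{|x|\le r\}$ have norm at most some number $M(r)$, uniformly in $\xi$ and $t$. We may take $M$ nondecreasing.

Choose a smooth convex function $\zeta$ on $[0,\infty)$ with $2\zeta'(r^2)\ge M(r)$ for all $r\ge0$, and put $\chi(x)=\zeta(|x|^2)$. Then $\chi$ is convex, and so is $x\mapsto\chi(x)+\psi_x(t)$ for every $t$. The mappings

$$h_1(x):=\chi(x)e,\qquad h_2(x):=\chi(x)e+S\psi_x$$

have the required properties. ∎

## 5. Necessary and sufficient conditions associated with $(\mathcal R)$

Combining Sections 3 and 4, we obtain the main result.

**Theorem 5.1.** *Let $Y\neq\{0\}$ be a Banach space ordered by a closed normal convex cone with nonempty interior. The following are equivalent.*

(i) *$Y$ contains a positive copy of $C[0,1]$.*

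(ii) *For every $n$, each locally Lipschitz function on $\mathbb R^n$ equals $\Phi\circ(h_1-h_2)$ for some continuous $Y_+$-convex mappings $h_1,h_2$.*

(iii) *Every nonempty closed subset of $\mathbb R^n$, for every $n$, and every nonempty compact subset of a normed space has an exact $Y$-description.*

(iv) *Every set as in* (iii) *has a $Y$-description for which $(\mathcal R)$ holds at every local minimizer, for all continuous convex $f_1,f_2$.*

(v) *The set $E\subset\mathbb R^2$ has a $Y$-description for which $(\mathcal R)$ holds at each $p\in E$, with $f_1=f_p$ and $f_2=0$.*

*Proof.* Proposition 4.2 gives (i)⇒(ii).

For (i)⇒(iii), apply Proposition 4.2 to $g=-d_C$ when $C\subset\mathbb R^n$ is closed. When $C$ is compact in a normed space, take $(h_1,h_2)=(0,3h)$, where $h$ is given by Proposition 4.1 for $Q=C$ and $g=0$.

Lemma 2.1 gives (iii)⇒(iv). Applied to a representation of $-d_E$, it also gives (ii)⇒(v). The implication (iv)⇒(v) is immediate, and (v)⇒(i) follows from Proposition 3.1. ∎

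**Remark 5.1.** The conditions fail whenever $Y$ is finite-dimensional or reflexive, or has a separable dual. For $Y=C(M)$ with the pointwise order and $M$ compact Hausdorff, they hold exactly when $M$ is not scattered. Indeed, by [12], a non-scattered $M$ maps continuously onto $[0,1]$, while for scattered $M$ the space $C(M)$ contains no isomorphic copy of $C[0,1]$.

The order matters as well as the Banach space. Consider $\mathbb R\times C[0,1]$ with the cone $\{(t,y):t\ge\|y\|\}$. The first coordinate is comparable to the norm on this cone. A positive copy of $C[0,1]$ would turn that functional into a finite measure with an atom at every point. So the conditions fail for this space.

Theorem 5.1 concerns the validity of $(\mathcal R)$. The kinks introduced by (4.5) may make the rule a weak test for optimality. For $Y=C[0,1]$ and compact subsets of $\mathbb R^n$, this loss can be avoided by using upper convex approximations in the spirit of Pshenichnyi [14]. We write $\partial^c$ for the Clarke subdifferential.

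**Proposition 5.1.** *Let $Y=C[0,1]$ with the pointwise order and $e=1$, and let $C\subset\mathbb R^n$ be nonempty and compact. Then $C$ has an exact $Y$-description such that, at each $p\in C$ and for all continuous convex $f_1,f_2$, the rule $(\mathcal R)$ is equivalent to*

$$\partial f_2(p)\subset\partial f_1(p)+\mathbb R_+\partial^cd_C(p).$$

*Proof.* For $p\in C$, define the convex function

$$\psi_p(x):=|x-p|^2+\max_{z\in\mathbb R^n,\ a\in\partial^cd_C(z)}\Bigl[\langle a,x-p\rangle+|z-p|\bigl(|x-p|-|z-p|\bigr)\Bigr].$$

The graph of $\partial^cd_C$ is closed and its values lie in the unit ball [3, §2.1]. The bracket tends to $-\infty$ as $|z|\to\infty$. Hence the maximum is attained, and $\psi_p(x)$ is upper semicontinuous in $p$.

Lebourg's mean value theorem [3, Theorem 2.3.7] provides $z\in[p,x]$ and $a\in\partial^cd_C(z)$ with $d_C(x)=\langle a,x-p\rangle$. Thus

$$d_C(x)+|x-p|^2\le\psi_p(x)\le|x-p|+\tfrac54|x-p|^2.$$

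For $x=p+tv$ with $t\downarrow0$, the maximizing points $z$ tend to $p$. Therefore

$$\psi_p'(p;v)=\max_{a\in\partial^cd_C(p)}\langle a,v\rangle,$$

that is, $\partial\psi_p(p)=\partial^cd_C(p)$.

Let $\mathcal F$ be the closure of $\{\psi_p:p\in C\}$ for locally uniform convergence. It is a compact metrizable set of convex functions. Each $\psi\in\mathcal F$ satisfies

$$d_C+|\cdot-p|^2\le\psi\le\psi_p$$

for some $p\in C$. In particular, a member of $\mathcal F$ that vanishes at a point $p$ is majorized by $\psi_p$.

Map the middle-third Cantor set continuously onto $\mathcal F$, and interpolate affinely across the gaps. This gives a continuous family $(\psi^t)_{t\in[0,1]}$. Put $h_1=0$ and $h_2(x)(t)=\psi^t(x)$. Since $\min_t\psi^t$ majorizes $d_C$ and vanishes on $C$, this is an exact description of $C$.

Let $p\in C$, and let $\mu$ be a probability measure with $\langle\mu,h_2(p)\rangle=0$. For $\mu$-almost every $t$ we have $\psi^t(p)=0$, and so $\psi^t\le\psi_p$. Hence $\mu\circ h_2\le\psi_p$, with equality at $p$, and

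$$\partial(\mu\circ h_2)(p)\subset\partial^cd_C(p).$$

Equality holds for the Dirac measure at any $t$ with $\psi^t=\psi_p$. The sum rule for convex subdifferentials completes the proof. ∎

**Remark 5.2.** We have not determined whether Proposition 5.1 extends to every $Y$ containing a positive copy of $C[0,1]$. Nor do we know whether Theorem 5.1(iii) extends to all closed subsets of separable infinite-dimensional spaces. Compactness of $Q$ is essential to our proof of Lemma 4.1.
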